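# The limits of predicting data value before collection: Sharp logarithmic bounds for the data usefulness coefficient with Gaussian covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The Data Usefulness Coefficient (DUC) of Zhang and Rothenhäusler measures how much a candidate dataset would reduce excess risk when populations differ by a random reweighting of $m$ regions. They estimate it from $L$ covariate means with error of order $L^{-1/2}$, letting $m\to\infty$ before $L\to\infty$. We determine how far this guarantee can be improved when the limits are taken together. We assume standard Gaussian covariates, bounded weights, a fixed number of sources, and sample sizes proportional to $m$.

At a nondegenerate shift, the local minimax mean squared error from covariate mean differences, optimized over both $L$ and the partition, is asymptotic to $V/\log m$ for an explicit constant $V$. Accuracy $\varepsilon$ thus requires sample sizes exponential in $\varepsilon^{-2}$, however many covariates are used. When $L\gg\log m$, the original estimator returns only the candidate's share of the sample size. When $L\to\infty$ and the partition is unknown but moves the covariate means as much as the model allows, consistent estimation is possible if and only if $L=o(\log^2m)$, even from individual covariate records.

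## 1 Introduction

Suppose an analyst must decide whether to pay for outcomes from a new source, and has only a table of covariate means. Zhang and Rothenhäusler (2025), henceforth ZR, show that this table is informative under random distribution shift. The fraction of excess risk removed by the new source is a squared partial correlation, the DUC, and each standardized covariate acts as one observation for estimating it. With $L$ covariates the error is of order $L^{-1/2}$. This suggests that an analyst who wants more precision should request more covariates.

That guarantee sends the number $m$ of reweighted regions to infinity with $L$ fixed. But $m$ is of the order of the sample size, and the index of a region carries only $\log m$ nats of information. A covariate registers the shift only to the extent that this index predicts it, so independent covariates compete for a small budget. For example, with 30 independent Gaussian covariates and $m=1000$, every partition leaves at least 63% of their total variance within regions.

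We ask what this constraint costs an arbitrary procedure.

**Our contribution.** The following results assume standard Gaussian covariates, weights bounded above and below, a fixed number of sources, and sample sizes proportional to $m$.

- **An exact limit on accuracy.** Near any nondegenerate shift, the best worst-case mean squared error from covariate mean differences is asymptotically $V/\log m$ (Theorem 1). The lower bound covers every $L$ and every partition, even a known one. Suitable known partitions attain it.
- **The range of validity of the original estimator.** For one target and one shifted candidate, consistency requires $L=o(\log m)$, and the normal limit of ZR requires $\sqrt L\,m^{-2/L}\to0$. For $L\to\infty$, each condition is sufficient for suitable partitions (Proposition 2).
- **A threshold for all outcome-free procedures.** For unknown partitions with maximal covariate mean shift and $L\to\infty$, the DUC is consistently estimable exactly when $L=o(\log^2m)$. For $L\gg\log^2m$, the complete covariate samples can be indistinguishable from unshifted ones (Theorem 2).

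Proposition 1 gives sharp rates for some non-Gaussian and polynomial summaries, when $L\le m^{1/4}$ and the means carry a small reporting noise.

**Paper outline.** Section 2 describes the model and Section 3 reviews earlier work. Section 4 finds the best accuracy attainable from means. Section 5 treats unknown partitions, and Section 6 discusses limitations. Proofs are in the appendix.

## 2 Setting

There are $q=K+1\ge2$ populations. The target is $P_1$ and the candidate is $P_q$.

A *design* consists of a dimension $L$, a base distribution $P_f$ of $(X,y)$ with $E_f[X]=0$ and $\mathrm{Cov}_f(X)=I_L$, and a partition of the underlying probability space into $m$ regions of probability $1/m$. Let $J$ be the index of the region. The design is *Gaussian* if $X\sim N(0,I_L)$ under $P_f$. Designs may change with $m$, so this includes the construction of ZR with standardized covariates.

Weight vectors $W_1,\dots,W_m\in\mathbb R^q$ are drawn independently from a law $\pi$, and
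$$
\frac{dP_k}{dP_f}=\omega_{jk}:=\frac{W_j^{(k)}}{\bar W^{(k)}}\quad\text{on }\{J=j\},\qquad \bar W^{(k)}=\frac1m\sum_jW_j^{(k)}.
$$
Fix $w\in(0,1)$. We call $\pi$ *admissible* if each coordinate has mean one and lies in $[w,1/w]$. Then $\omega_{jk}\in[w^2,w^{-2}]$. Given the weights, we draw independent samples of size $n_k=m/c_k+O(1)$ from $P_k$, with $c_k>0$ fixed.

Put
$$
C=\mathrm{diag}(c_k),\qquad C_m=\mathrm{diag}(m/n_k),\qquad S=S(\pi)=\mathrm{Cov}(W-W^{(1)}\mathbf 1).
$$
The matrix $S$ lies in the space $\mathbb S$ of symmetric $q\times q$ matrices with zero first row and column. As in the proof of Theorem 1 of ZR, the DUC is
$$
\rho^2(S)=\varrho(C+S),\qquad
\varrho(\Sigma)=1-\frac{\min\{\beta^\top\Sigma\beta:\beta^\top\mathbf 1=1\}}{\min\{\beta^\top\Sigma\beta:\beta^\top\mathbf 1=1,\ \beta_q=0\}} .
$$

The summaries used by ZR are equivalent to the $L\times q$ matrix $Y$ with columns
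$$
Y_k=\sqrt m\,\big(\hat E_k[X]-E_1[X]\big).
$$
Their estimator, the squared empirical partial correlation, is $\hat\rho^2=\varrho(Y^\top Y/L)$. We use uncentered correlations. Centering changes $Y^\top Y/L$ by $O_P(1/L)$ and affects none of our conclusions.

The part of the covariates that the partition explains is described by
$$
\mu_j=E_f[X\mid J=j],\qquad \Lambda=\frac1m\sum_j\mu_j\mu_j^\top .
$$
Let $\lambda_1,\dots,\lambda_L\in[0,1]$ be the eigenvalues of $\Lambda$, with average $\bar\lambda$. In the iterated limit of ZR, $\Lambda$ becomes the identity. For a Gaussian design, however, the classical rate–distortion bound (Lemma 1) gives
$$
\sum_\ell R(\lambda_\ell)\le\log m,\qquad R(\lambda):=\tfrac12\log\tfrac1{1-\lambda}. \tag{1}
$$
By convexity of $R$,
$$
\operatorname{tr}\Lambda\le\tau:=L(1-m^{-2/L})\le2\log m. \tag{2}
$$

**Notation.** $E_k$ and $\hat E_k$ are the population and sample means for source $k$. The expectation $E$ is over weights and samples. We write $\gamma$ for standard Gaussian measure, and matrix norms are Frobenius norms. Unless stated otherwise, constants in $\lesssim$ do not depend on $m$, the design or $\pi$.

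## 3 Related work

**Random distribution shift.** The model is due to Jeong and Rothenhäusler (2022). Jeong and Rothenhäusler (2024) extend it to several sources and treat test functions as observations in a regression. ZR's Proposition 1, the closest result to ours, gives the $\sqrt L$ limit law for the DUC. More recently, Jin and Rothenhäusler (2026) estimate shift strength from covariates, and Zhang and Rothenhäusler (2026) give intervals whose validity requires a growing number of summaries. These methods rest on a central limit theorem for a fixed set of test functions. We know of no earlier lower bound for DUC estimation.

**Information bounds and optimal design.** Inequality (1) and its attainability belong to Shannon's rate–distortion theory (Cover and Thomas, 2006, Chapter 10). We combine them with the van Trees inequality (Gill and Levit, 1995). The resulting optimization is a $c$-optimal design problem in the tradition of Elfving (1952), with cost measured in nats.

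**High-dimensional approximation and testing.** Lanconelli and Stan (2015) prove a dimension-free local limit theorem using Wiener chaos. Splitting off a smooth component of each summand is also an established device (Bally and Caramellino, 2014). Lemma 3 uses both ideas, together with the level inequalities that follow from hypercontractivity (O'Donnell, 2014). Theorem 2 uses the second-moment method of Ingster and Suslina (2003). A related loss of visible structure in polylogarithmic dimension occurs for random geometric graphs (Liu et al., 2022).

## 4 The best accuracy attainable from covariate means

Fix an admissible law $\pi_0$ supported on a compact subset of $(w,1/w)^q$. Assume it is *nondegenerate*, meaning that $S_0=S(\pi_0)$ has rank $K$ and $\rho^2(S_0)>0$. Define
$$
\mathcal R_m(\delta)=\inf_{\text{Gaussian designs}}\ \inf_T\ \sup_{\substack{\pi\text{ admissible}\\ \|S(\pi)-S_0\|\le\delta}}E\big(T(Y)-\rho^2(S(\pi))\big)^2 .
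$$
The outer infimum includes every dimension $L$. The estimator $T$ may depend on the design, $S_0$ and $\delta$.

For $H\in\mathbb S$, let $D(H)$ be the derivative of $\rho^2$ at $S_0$ in direction $H$, and put
$$
\mathcal I_\lambda(H)=\frac{\lambda^2}2\operatorname{tr}\Big[\big((C+\lambda S_0)^{-1}H\big)^2\Big].
$$

**Theorem 1 (Exact limit on accuracy).** *Define $V$ by*
$$
\frac1V=\min_{H\in\mathbb S:\ D(H)=1}\ \max_{0<\lambda<1}\ \frac{\mathcal I_\lambda(H)}{R(\lambda)} . \tag{3}
$$
*Under the assumptions above, $0<V<\infty$, and*
$$
\liminf_{m\to\infty}\,(\log m)\mathcal R_m(\delta)\ge V\ \ \text{for every }\delta>0,\qquad
\lim_{\delta\downarrow0}\limsup_{m\to\infty}\,(\log m)\mathcal R_m(\delta)=V .
$$
*The upper bound uses designs with $L\asymp\log m$.*

Formula (3) is a ratio of benefit to cost. A covariate direction with eigenvalue $\lambda$ supplies Fisher information $\mathcal I_\lambda$ and uses $R(\lambda)$ of the $\log m$ available nats. To turn this into a lower bound, we must exclude information in the non-Gaussian features of $Y$. Lemma 3 does so with a total variation bound that does not depend on $L$.

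**Remark 1.** The DUC keeps its meaning in the designs constructed for Theorems 1 and 2. In each, $y$ is uniform and $E_f\mathrm{Var}_f(y\mid J)\to0$. Decomposition (7) below, applied to $y$, then gives
$$
m\,E\Big(\sum_k\beta_k\hat E_k[y]-E_1[y]\Big)^2\to\mathrm{Var}_f(y)\,\beta^\top(C+S)\beta\qquad\text{when }\beta^\top\mathbf 1=1 .
$$
So $\rho^2(S)$ is the actual limiting risk reduction for the optimally weighted mean of $y$.

When $K=1$, the space $\mathbb S$ is one-dimensional and (3) simplifies.

**Corollary 1.** *Let $K=1$ and $s=\mathrm{Var}_{\pi_0}(W^{(2)}-W^{(1)})>0$. Then $\rho^2(S_0)=c_1/(c_1+c_2+s)$ and*
$$
V=\frac{c_1^2}{(c_1+c_2+s)^4}\ \min_{0<\lambda<1}\Big(s+\frac{c_2}\lambda\Big)^2\log\frac1{1-\lambda}.
$$

**Example 1 (equal sampling and shift variance).** For $c_1=c_2=s=1$, the DUC is $1/3$. The minimum is attained near $\lambda=0.455$, which gives $V\approx0.077$ and $L\approx3.3\log m$. The leading-order root mean squared error $\sqrt{V/\log m}$ is about $0.074$ at $m=10^6$. It reaches $0.05$ only near $m=2\cdot10^{13}$.

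The obstruction extends beyond Gaussian means. Say that a design has *order* $\nu\ge1$, with constant $\kappa$, if
$$
(E_f|\langle u,X\rangle|^r)^{1/r}\le(\kappa r)^{\nu/2}\qquad\text{for all unit vectors }u\text{ and all }r\ge2.
$$
Sub-Gaussian vectors have order one. By hypercontractivity, centered orthonormal polynomials of degree at most $\nu$ in independent Gaussians or fair signs have order $\nu$ with $\kappa=1$.

An exact mean of discrete variables can encode every count in the sample. We therefore assume here that the analyst sees $\tilde Y=Y+\zeta\Xi$, where $\Xi$ has independent standard Gaussian entries and $\zeta>0$ is known, fixed and arbitrarily small.

**Proposition 1 (Other summaries).** *Fix $\nu,\kappa,\zeta$ and $\delta>0$. For all large $m$ and every design of order $\nu$ with constant $\kappa$ and $L\le m^{1/4}$,*
$$
\inf_T\sup_{\|S(\pi)-S_0\|\le\delta}E\big(T(\tilde Y)-\rho^2(S(\pi))\big)^2\ge c\,(\log m)^{-\nu},
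$$
*where $c>0$ does not depend on $m$, the design or $\zeta$. For integer $\nu$ and $\kappa=1$, some such designs admit an estimator with error $O_P((\log m)^{-\nu/2})$.*

**Example 2 (a tail condition is needed).** Let $X$ be the whitened indicator vector of $J$ itself. Then $L=m-1$, $|X|^2=L$ and $\Lambda=I$. Lemma 5 shows that $\hat\rho^2$ has error $O_P(m^{-1/2})$. Summaries that isolate individual regions can therefore escape the logarithmic rate.

## 5 Estimation when the partition is unknown

In practice the analyst does not know $\Lambda$. The estimator $\hat\rho^2$ treats it as the identity, and so understates the shift.

**Proposition 2 (Range of validity of the original estimator).** *Let $\pi$ be admissible and $L=L_m\to\infty$.*

*(a) Along every sequence of Gaussian designs,*
$$
\hat\rho^2=\rho^2(\bar\lambda S)+O_P(L^{-1/2}+m^{-1/2}).
$$
*If $L/\log m\to\infty$, then $\hat\rho^2-n_q/\sum_kn_k\to0$ in probability.*

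*(b) Let $K=1$ and $S\ne0$. There is a sequence of Gaussian designs along which $\hat\rho^2$ is consistent if and only if $L=o(\log m)$. There is one along which*
$$
\sqrt L(\hat\rho^2-\rho^2)\xrightarrow{d}N\big(0,4\rho^2(1-\rho^2)^2\big)
$$
*if and only if $\sqrt L\,m^{-2/L}\to0$.*

In particular, this normal limit, which underlies the confidence interval of ZR, requires $m\ge L^{L/4}$ for large $L$.

One might hope to correct the bias. Some assumption is needed, because a partition independent of $X$ makes the covariates uninformative. We consider the opposite extreme. Call a sequence of Gaussian designs *saturated* if $\operatorname{tr}\Lambda/\tau\to1$. To first order, $E|E_k[X]-E_1[X]|^2$ is $S_{kk}\operatorname{tr}\Lambda/m$, so by (2) these designs move the covariate means as much as possible. Saturated sequences exist for every $L_m\to\infty$ (Appendix A.4).

**Theorem 2 (Threshold for outcome-free estimation).** *Let $L=L_m\to\infty$. Consider estimators that know $m$ and $C$ and see $E_1[X]$ and every covariate record in all $q$ samples, but do not know the design.*

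*(a) There is an estimator consistent for the DUC under every admissible law and along every saturated sequence if and only if $L=o(\log^2m)$. In that case $\rho^2(\tilde S)$ is such an estimator, where $\tilde S$ is the projection of $(Y^\top Y-LC)/\tau$ onto the positive semidefinite matrices in $\mathbb S$.*

*(b) Suppose $L/\log^2m\to\infty$. There are priors on Gaussian designs, with $\operatorname{tr}\Lambda/\tau\to1$ uniformly on their supports, under which the following holds for every admissible law. The joint distribution of all covariate records is within $o(1)$ in total variation of independent $N(0,I_L)$ draws.*

Below the threshold, means suffice. At and above it, access to individual records does not restore consistency.

## 6 Discussion

Our results agree with the iterated limit of ZR and show how large the samples must be for it to apply. With Gaussian covariates, a table of mean differences is worth at most a constant multiple of $\log m$ observations for estimating the DUC. Adding covariates far beyond that number makes the original estimator measure sample size alone.

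Several limitations remain. The upper bound in Theorem 1 uses a favorable, known partition, so it establishes sharpness and is not a practical procedure. The negative part of Theorem 2 is a worst-case statement over partitions. Proposition 1 needs reporting noise and $L\le m^{1/4}$, and we have not determined how far the latter can be relaxed. Finally, all results concern the model with $m\asymp n_k$ independently weighted regions. Other mechanisms of random shift need not obey (1).

# Appendix

## A Details of main results

The supporting lemmas are stated and proved in Appendix B. We also use three published facts.

- **(F1) Van Trees inequality** (Gill and Levit, 1995). Consider a smooth one-parameter Gaussian family with Fisher information $I(t)$. Let $p$ be a smooth prior density on a compact interval, vanishing at its endpoints, with finite Fisher information $I_p$. For smooth $\psi$ and any estimator $T$,
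$$
\int E_t(T-\psi(t))^2p(t)\,dt\ge\frac{(\int\psi'p)^2}{\int Ip+I_p}.
$$
- **(F2) Gaussian rate–distortion theorem** (Cover and Thomas, 2006, Chapter 10). Fix $u\in(0,1)$ and let $X\sim N(0,I_n)$. As $n\to\infty$, there are partitions of $\mathbb R^n$ into at most $e^{n(R(u)+o(1))}$ cells with $\operatorname{tr}\mathrm{Cov}(E[X\mid\text{cell}])\ge n(u-o(1))$.
- **(F3) Scalar quantization** (Graf and Luschgy, 2000, Section 6). For $X\sim N(0,1)$, there are partitions of $\mathbb R$ into $b$ cells with $E\,\mathrm{Var}(X\mid\text{cell})=O(b^{-2})$.

### A.1 Proof of Theorem 1

The derivative of $\min_{\beta^\top\mathbf 1=1}\beta^\top\Sigma\beta$ in $\Sigma_{qq}$ is $\beta_q^2$, evaluated at the minimizer. This is nonzero at $C+S_0$ because $\rho^2(S_0)>0$. Hence $D\ne0$.

The quadratic forms $\mathcal I_\lambda/R(\lambda)$ extend continuously to $[0,1]$. They vanish at the endpoints and are positive definite in between. So
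$$
\Psi(H)=\max_\lambda\mathcal I_\lambda(H)/R(\lambda)
$$
is continuous, homogeneous of degree two, and positive for $H\ne0$. The minimum in (3) is therefore attained, finite and positive.

**Lower bound.** Let $H$ attain (3) and put $S_t=S_0+tH$. For $W\sim\pi_0$, let $\pi_t$ be the law of
$$
W^{(1)}\mathbf 1+S_t^{1/2}S_0^{-1/2}(W-W^{(1)}\mathbf 1),
$$
where the inverse is taken on the last $K$ coordinates. For small $|t|$, this law is admissible and $S(\pi_t)=S_t$.

Fix $\varepsilon\in(0,1)$. By continuity, there is $t_0>0$ such that for $|t|\le t_0$ we have $\|S_t-S_0\|\le\delta$ and $\frac d{dt}\rho^2(S_t)\ge1-\varepsilon$. Since the trace in $\mathcal I_\lambda(H)$ is positive on $[0,1]$, we may also arrange that, for large $m$ and all $\lambda\in[0,1]$,
$$
\frac{\lambda^2}2\operatorname{tr}\Big[\big((C_m+\lambda S_t)^{-1}H\big)^2\Big]\le(1+\varepsilon)\mathcal I_\lambda(H)\le\frac{1+\varepsilon}VR(\lambda).
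$$
The left side is the Fisher information of $N(0,C_m+\lambda S_t)$. By (1), the Gaussian model of Lemma 3 has total information at most $(1+\varepsilon)(\log m)/V$, for every design.

We may assume $0\le T\le1$. Replacing the true law of $Y$ by that Gaussian model then changes the risk by at most the total variation distance. Apply (F1) with a fixed prior on $[-t_0,t_0]$ to get
$$
\mathcal R_m(\delta)\ge\frac{(1-\varepsilon)^2}{(1+\varepsilon)(\log m)/V+I_p}-O\Big(\frac{\log^{3/2}m}{\sqrt m}\Big).
$$
Multiply by $\log m$, let $m\to\infty$, and then let $\varepsilon\downarrow0$.

**Upper bound, Step 1: the optimal spectrum.** For probability measures $\theta$ on $[0,1]$, the function $\int\mathcal I_\lambda(H)/R(\lambda)\,d\theta$ is convex and continuous in $H$. It is linear and weakly continuous in $\theta$, which ranges over a compact convex set. By Sion's minimax theorem, some $\theta$ makes its minimum over $\{D(H)=1\}$ equal to $1/V$.

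By Carathéodory's theorem, we may take $\theta$ finitely supported. Discarding atoms at $0$ and $1$ gives finitely many $u_i\in(0,1)$ and $a_i=\theta(\{u_i\})/R(u_i)>0$ with
$$
\sum_ia_iR(u_i)\le1,\qquad\min_{D(H)=1}\mathcal I^*(H)=\frac1V,\qquad\text{where }\mathcal I^*=\sum_ia_i\mathcal I_{u_i}.
$$
In coordinates on $\mathbb S$, the equality reads $D^\top(\mathcal I^*)^{-1}D=V$.

**Step 2: a design with this spectrum.** Fix $\varepsilon\in(0,1)$. Use blocks of $L_i=\lfloor(1-\varepsilon)a_i\log m\rfloor$ coordinates, and partition block $i$ by (F2) with $u=u_i$. Let $x_1,\dots,x_{L_i}$ be the eigenvalues of the covariance of the cell means in this block. Lemma 1 and (F2) give
$$
\sum_\ell R(x_\ell)\le L_i(R(u_i)+o(1)),\qquad\sum_\ell x_\ell\ge L_i(u_i-o(1)).
$$
Since $R''\ge1/2$, we have $R(x)\ge R(u)+R'(u)(x-u)+(x-u)^2/4$. As $R'>0$, it follows that $\sum_\ell(x_\ell-u_i)^2=o(L_i)$.

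The product partition has a block diagonal covariance $\Lambda^0$ of cell means, and at most $m^{1-\varepsilon/2}$ cells for large $m$. Lemma 4 gives a design with $\|\Lambda-\Lambda^0\|\to0$. By Weyl's inequality, its eigenvalues satisfy
$$
\frac1{\log m}\sum_\ell\delta_{\lambda_\ell}\to(1-\varepsilon)\sum_ia_i\delta_{u_i}\quad\text{weakly}. \tag{4}
$$

**Step 3: the estimator.** Work in the Gaussian model of Lemma 3. In an eigenbasis of $\Lambda$, the rows $z_\ell$ of $Y$ are independent $N(0,\Sigma_\ell)$ vectors, with $\Sigma_\ell=C_m+\lambda_\ell S$. Put $B_\ell=C_m+\lambda_\ell S_0$ and
$$
\mathcal J_m(H,H')=\sum_\ell\frac{\lambda_\ell^2}2\operatorname{tr}(B_\ell^{-1}HB_\ell^{-1}H').
$$
By (4), $\mathcal J_m/\log m\to(1-\varepsilon)\mathcal I^*$. Define $\hat S\in\mathbb S$ by
$$
\mathcal J_m(H,\hat S-S_0)=\sum_\ell\frac{\lambda_\ell}2\operatorname{tr}\big[B_\ell^{-1}HB_\ell^{-1}(z_\ell z_\ell^\top-B_\ell)\big]\qquad\text{for all }H\in\mathbb S .
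$$
The right side has mean $\mathcal J_m(H,S-S_0)$, so $\hat S$ is unbiased. If $\|S-S_0\|\le\delta$, then $\Sigma_\ell\preceq(1+O(\delta))B_\ell$. For small $\delta$, the variance of the right side is therefore
$$
\sum_\ell\frac{\lambda_\ell^2}2\operatorname{tr}\big[(B_\ell^{-1}HB_\ell^{-1}\Sigma_\ell)^2\big]\le(1+O(\delta))\,\mathcal J_m(H,H).
$$
Thus $\mathrm{Cov}(\hat S)\preceq(1+O(\delta))\mathcal J_m^{-1}$.

Let $\Pi$ be the projection onto the $\delta$-ball about $S_0$, and set $T=\rho^2(\Pi\hat S)+D(\hat S-\Pi\hat S)$. On this ball the derivative of $\rho^2$ is $D+O(\delta)$, so
$$
T-\rho^2(S)=D(\hat S-S)+O(\delta)\|\hat S-S\| .
$$
Uniformly on the ball, the mean squared error is at most
$$
\frac{V+O(\delta)+o(1)}{(1-\varepsilon)\log m}.
$$
Clip $T$ to $[0,1]$ and transfer this bound to the true model by Lemma 3. Letting $\varepsilon\downarrow0$ and $\delta\downarrow0$ completes the proof. ∎

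### A.2 Proof of Proposition 1

Constants here may depend on $\nu$ and $\kappa$. The tail condition gives $E_f|X|^4\lesssim L^2$. Hölder's inequality gives $|\mu_j|\le m^{1/r}(\kappa r)^{\nu/2}$. Taking $r=2\log m$,
$$
\operatorname{tr}\Lambda\le\max_j|\mu_j|^2\le e(2\kappa\log m)^\nu .
$$

We follow the proof of Lemma 3, replacing its Step 1. For any event $\mathcal E$, the function $M\mapsto P(M+\zeta\Xi\in\mathcal E)$ has second and third derivatives in unit directions bounded by a constant depending only on $\zeta$. Condition on the weights, and replace the centered observations $X_i-E_k[X]$ by $N(0,I_L)$ vectors one at a time. By Taylor's theorem, the total change in probability from sample $k$ is at most a $\zeta$-dependent constant times
$$
\sqrt L\,\|\mathrm{Cov}_k(X)-I\|+L^{3/2}m^{-1/2}.
$$
Applying (6) to $XX^\top-I$ and to $X$ gives $E\|\mathrm{Cov}_k(X)-I\|\lesssim L/\sqrt m$. The expected change is therefore $O(m^{-1/8})$. Steps 2 and 3 of Lemma 3 apply with the new bound on $|\mu_j|$, and cost $O((\log m)^{3\nu/2}/\sqrt m)$.

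Up to an error $O(m^{-1/8})$ in total variation, the rotated rows of $\tilde Y$ are thus independent $N(0,C_m+\zeta^2I+\lambda_\ell S)$ vectors. Along the family $\pi_t$ of A.1, their Fisher information is $\lesssim\sum_\ell\lambda_\ell^2\lesssim(\log m)^\nu$, uniformly in $\zeta$. Now (F1) gives the lower bound.

For the upper bound, take $N=\lfloor\frac12\log_2m\rfloor$ independent fair signs, and let $X$ list their $L=\binom N\nu$ products of $\nu$ distinct signs. Then $|X|^2=L$, and $X$ takes at most $\sqrt m$ values. Lemma 4, applied to the partition by these values, gives $1-\bar\lambda\le m^{-1/4}$. The noise adds $\zeta^2I+O_P(L^{-1/2})$ to $Y^\top Y/L$. By Lemma 5, $\varrho(\tilde Y^\top\tilde Y/L-\zeta^2I)$ has error $O_P(L^{-1/2})$, and $L\asymp(\log m)^\nu$. ∎

### A.3 Proof of Proposition 2

(a) The expansion follows from Lemma 5, since $\varrho$ is smooth on positive definite matrices. If $L/\log m\to\infty$, then $\bar\lambda\to0$ by (2). Finally, $\rho^2(0)=c_q^{-1}/\sum_kc_k^{-1}$, which is the limit of $n_q/\sum_kn_k$.

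(b) Here $\rho^2(\lambda S)=c_1/(c_1+c_2+\lambda S_{22})$, so
$$
\rho^2(\bar\lambda S)-\rho^2(S)\asymp1-\bar\lambda .
$$
By (a), consistency is equivalent to $\bar\lambda\to1$. By (2), this forces $L=o(\log m)$.

Suppose $\bar\lambda\to1$. Lemma 3 and Lyapunov's theorem show that $\sqrt L(Y^\top Y/L-C-\bar\lambda S)$ has the same normal limit as it would for independent $N(0,C+S)$ rows with $\bar\lambda=1$. The delta method for a Gaussian sample correlation gives
$$
\sqrt L\big(\hat\rho^2-\rho^2(\bar\lambda S)\big)\xrightarrow{d}N\big(0,4\rho^2(1-\rho^2)^2\big).
$$
The limit in (b) therefore holds exactly when $\sqrt L(1-\bar\lambda)\to0$. Necessity follows from $1-\bar\lambda\ge m^{-2/L}$.

For sufficiency, either condition implies $L=o(\log m)$. Partition each coordinate into $b=\lfloor m^{1/L}/2\rfloor$ cells by (F3). The product has at most $2^{-L}m$ cells, so Lemma 4 gives a design with
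$$
1-\bar\lambda\lesssim m^{-2/L}+2^{-L/2}.
$$
This proves both claims. ∎

### A.4 Proof of Theorem 2

**Saturated sequences exist.** It suffices to show that the supremum of $\operatorname{tr}\Lambda/\tau$ over Gaussian designs tends to one. Pass to a subsequence along which $L/\log m\to a\in[0,\infty]$.

- If $a=0$, use the design of A.3.
- If $0<a<\infty$, use (F2) and Lemma 4 with $u$ arbitrarily close to $1-e^{-2/a}$ from below.
- If $a=\infty$, apply the preceding case to the first $\lfloor a'\log m\rfloor$ coordinates. Then use $a'(1-e^{-2/a'})\to2$ as $a'\to\infty$.

**Consistency below the threshold.** By Lemma 5,
$$
\frac{Y^\top Y-LC}\tau=\frac{\operatorname{tr}\Lambda}\tau S+O_P\Big(\frac{\sqrt L+L/\sqrt m}\tau\Big).
$$
We have $\tau\gtrsim\min(L,\log m)$, so the error vanishes if $L\to\infty$ and $L=o(\log^2m)$. Hence $\tilde S\to S$ in probability along every saturated sequence.

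For the remaining claims, work along a subsequence on which $L\ge b\log^2m$ for some fixed $b>0$.

**Step 1: a random partition.** Put
$$
d=\min(L,\lfloor\log^3m\rfloor),\qquad p=\frac{\log^7m}m,\qquad\eta=\frac1{\log m}.
$$
The construction uses only the first $d$ coordinates. The others remain independent standard Gaussians under every $P_k$, so we omit them.

Let $\sigma$ be uniform measure on the unit sphere in $\mathbb R^d$. Choose $t$ so that a cap $\{\xi:\langle\xi,e_1\rangle\ge t\}$ has measure $p$, and define
$$
h_\xi(x)=p^{-1}\mathbf 1\{\langle\xi,x\rangle\ge t|x|\}.
$$
Then $\int h_\xi\,d\gamma=1$, and $\int h_\xi(x)\,d\sigma(\xi)=1$ for each $x\ne0$. Draw $\xi_1,\dots,\xi_m$ independently from $\sigma$, with average $\bar\xi$. Let $\mathcal A$ be the event that
$$
|\bar\xi|\le\eta\qquad\text{and}\qquad\max_{j\le m}\sup_{x\ne0}\Big|\frac1m\sum_{i\le j}(h_{\xi_i}(x)-1)\Big|\le\eta .
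$$

We claim that $P(\mathcal A)\to1$. The first condition follows from $E|\bar\xi|^2=1/m$. For the second, take an $m^{-2}$-net of the sphere with at most $(3m^2)^d$ points. Every cap with threshold $t$ lies between the caps with thresholds $t\pm m^{-2}$ about some net point. A coordinate of $\xi$ has density at most $\sqrt d$, so these caps have measure $p(1+o(\eta))$.

By Bernstein's inequality, the number of $\xi_1,\dots,\xi_j$ in one such cap deviates from its mean by more than $\eta mp/2$ with probability at most $2\exp(-c\log^5m)$. There are $\exp(O(\log^4m))$ choices of cap and $j$, which proves the claim.

On $\mathcal A$, put
$$
\bar h=\frac1m\sum_jh_{\xi_j},\qquad Q_j=1+\frac{h_{\xi_j}-\bar h}{1+\eta},\qquad F_j=\frac1m\sum_{i\le j}Q_i .
$$
Then $Q_j\ge0$, $\int Q_j\,d\gamma=1$ and $F_m=1$. Let $y$ be uniform on $[0,1]$ and independent of $X$, and set $J=j$ when $F_{j-1}(X)<y\le F_j(X)$.

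This is a Gaussian design, and $X$ has $\gamma$-density $Q_j$ given $J=j$. Also $|y-J/m|\le2\eta+1/m$, as used in Remark 1. Our prior is the law of this design conditional on $\mathcal A$.

**Step 2: saturation.** By symmetry, $\int xh_\xi\,d\gamma=a\xi$ for a scalar $a$. Since $|X|$ is independent of $X/|X|$,
$$
a\ge tE|X|=(1-o(1))\,t\sqrt d .
$$
Fix $\varepsilon\in(0,1)$ and let $u^2=2(1-\varepsilon)\log m$. The event $\{X_1\ge u,\ \sum_{i=2}^dX_i^2\le d\}$ has probability $m^{-1+\varepsilon+o(1)}$, which eventually exceeds $p$. Hence $t\ge u/\sqrt{u^2+d}$. Since $u^2=o(d)$ and $\varepsilon$ is arbitrary, $a^2\ge(2-o(1))\log m$.

Now $\mu_j=a(\xi_j-\bar\xi)/(1+\eta)$. Uniformly on $\mathcal A$,
$$
\operatorname{tr}\Lambda=\frac{a^2(1-|\bar\xi|^2)}{(1+\eta)^2}\ge(2-o(1))\log m\ge(1-o(1))\tau .
$$

**Step 3: overlap of two caps.** Put $\Gamma(\xi,\xi')=\langle h_\xi,h_{\xi'}\rangle_\gamma-1$. It has mean zero in each argument, and $v=\|\Gamma(\cdot,\xi')\|_{L^2(\sigma)}$ does not depend on $\xi'$. We show that
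$$
v^2\le\exp\Big(\frac{4e^2\log^2m}{d-1}\Big)-1+o(1). \tag{5}
$$

The spherical harmonics of degree $i$ form a space of dimension
$$
N_i\ge\binom{d+i-2}i\ge\frac{(d-1)^i}{i!}.
$$
Let $Z_i$ be its reproducing kernel, so that $\|Z_i(\xi,\cdot)\|^2=N_i$. As a function on the sphere, $h=h_\xi$ is invariant under rotations fixing $\xi$. Hence $h=\sum_ib_iZ_i(\xi,\cdot)$, with $b_0=1$ and coefficients not depending on $\xi$. It follows that $\Gamma=\sum_{i\ge1}b_i^2Z_i$ and
$$
v^2=\sum_{i\ge1}b_i^4N_i=\sum_{i\ge1}\frac{\|h_{[i]}\|^4}{N_i},
$$
where $h_{[i]}$ is the component of degree $i$.

Let $i_0=\lfloor2\log m\rfloor$. For $i\le i_0$, Lemma 2 and $(i!)^2\le i^{2i}$ bound the $i$th term by
$$
\Big(\frac{2e\log m}i\Big)^{2i}\frac{i!}{(d-1)^i}\le\frac1{i!}\Big(\frac{4e^2\log^2m}{d-1}\Big)^i .
$$
Since $\|h\|^2\le m$, the remaining terms sum to at most $m^2(i_0/(d-1))^{i_0}$. This tends to zero because $i_0/d\to0$, proving (5).

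**Step 4: the second moment.** Fix the weights, and suppose $|\omega_{jk}-1|\le\alpha\le w^{-2}$ for all $j,k$. Define
$$
a_{jk}=\frac{\omega_{jk}-1}{1+\eta},\qquad g_k=\frac1m\sum_ja_{jk}(h_{\xi_j}-1).
$$
Since $\sum_ja_{jk}=0$, on $\mathcal A$ we have $g_k=m^{-1}\sum_j(\omega_{jk}-1)Q_j$. So on $\mathcal A$ the covariate density under $P_k$ is $1+g_k$, and $|g_k|\le\alpha$.

Let $\chi^2$ be the chi-square divergence of the prior mixture of the records from independent Gaussian records. With primes denoting an independent copy of $(\xi_j)$,
$$
P(\mathcal A)^2(1+\chi^2)=E\Big[\mathbf 1_{\mathcal A}\mathbf 1_{\mathcal A'}\prod_k(1+\langle g_k,g_k'\rangle_\gamma)^{n_k}\Big]
\le E\Big[\mathbf 1_{\mathcal A'}\exp\Big(\sum_kn_k\langle g_k,g'_k\rangle_\gamma\Big)\Big].
$$

Condition on the primed variables, in $\mathcal A'$, and put $\psi_k(\xi)=\langle h_\xi,g_k'\rangle_\gamma$. This function has $\sigma$-mean zero and is bounded by $\alpha$. The exponent equals $\sum_jU_j$, where
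$$
U_j=\sum_k\frac{n_k}ma_{jk}\psi_k(\xi_j).
$$
The $U_j$ are independent, centered and uniformly bounded, so $\log Ee^{U_j}\lesssim EU_j^2\lesssim\sum_k\|\psi_k\|^2_{L^2(\sigma)}$. For a constant $B$ not depending on $\alpha$, we obtain
$$
P(\mathcal A)^2(1+\chi^2)\le E\exp\Big(B\sum_kM_k^2\Big),\qquad
M_k=\Big\|\frac1{\sqrt m}\sum_ja_{jk}\Gamma(\cdot,\xi_j')\Big\|_{L^2(\sigma)} .
$$

We have $EM_k^2\le\alpha^2v^2$, and changing one $\xi_j'$ changes $M_k$ by at most $2\alpha v/\sqrt m$. McDiarmid's inequality gives $P(M_k>\alpha v(1+u))\le e^{-u^2/2}$ for $u\ge0$. By Hölder's inequality and integration of this tail,
$$
\chi^2\le O(\alpha^2v^2)+o(1)
$$
whenever $\alpha v$ is below a fixed positive constant. This bound is uniform in the weights. The resulting bound $d_{TV}\le\sqrt{\chi^2}/2$ therefore persists after averaging over them.

**Step 5: conclusion.** If $L/\log^2m\to\infty$, then $v\to0$ by (5). Taking $\alpha=w^{-2}$ proves (b).

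If only $L\ge b\log^2m$, then $v$ is bounded. Compare the law $W\equiv\mathbf 1$ with the law in which $W^{(k)}=1$ for $k\le K$ and $W^{(q)}=1\pm\alpha_0$ with equal probability. Both have $E_1[X]=0$, and their DUCs differ by some $2\Delta>0$. Under the first law, the records are independent Gaussians for every design. For a small fixed $\alpha_0$, Step 4 places the mixture under the second law within total variation $1/2$ of this, for large $m$.

An estimator consistent under the first law therefore errs by more than $\Delta$ with probability at least $1/2-o(1)$ under the mixture. For each $m$ in the subsequence, the same holds under some design in the support of the prior. By Step 2, these designs extend to a saturated sequence. This proves necessity in (a). ∎

## B Proofs of supporting results

For any vector-valued $\phi$ with $E_f[\phi]=0$,
$$
E_k[\phi]=\frac1{m\bar W^{(k)}}\sum_j(W_j^{(k)}-1)E_f[\phi\mid J=j],\qquad\text{so}\qquad E|E_k[\phi]|^2\lesssim\frac{E_f|\phi|^2}m. \tag{6}
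$$
Put $G_k=m^{-1/2}\sum_j(W_j^{(k)}-1)\mu_j$. Then
$$
Y_k=A_k+B_k,\qquad A_k=\frac{G_k}{\bar W^{(k)}}-\frac{G_1}{\bar W^{(1)}},\qquad B_k=\sqrt m\,(\hat E_k[X]-E_k[X]). \tag{7}
$$

### B.1 Two classical inequalities

**Lemma 1 (Information budget).** *Let $X\sim N(0,I_L)$, and let $J$ take at most $M$ values. The eigenvalues of $\Lambda=\mathrm{Cov}(E[X\mid J])$ satisfy $\sum_\ell R(\lambda_\ell)\le\log M$.*

*Proof.* Let $\mathrm h$ denote differential entropy. The residual $X-E[X\mid J]$ has covariance $I-\Lambda$, and Gaussians maximize entropy at fixed covariance. Hence
$$
\log M\ge I(X;J)\ge\mathrm h(X)-\mathrm h(X-E[X\mid J])\ge-\tfrac12\log\det(I-\Lambda).\qquad∎
$$

**Lemma 2 (Level inequality).** *Let $Q\le m$ be a probability density with respect to $\gamma$, or to uniform measure on a sphere. Let $Q_{[i]}$ be its Hermite, or spherical harmonic, component of degree $i$. For $1\le i\le2\log m$,*
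$$
\|Q_{[i]}\|_2^2\le\Big(\frac{2e\log m}i\Big)^i .
$$

*Proof.* Gaussian hypercontractivity states that $\|P\|_r\le(r-1)^{i/2}\|P\|_2$ for $r\ge2$ and $P$ in the Hermite space of degree $i$.

The same inequality holds for spherical harmonics (Duoandikoetxea, 1987). Indeed, a homogeneous harmonic polynomial of degree $i$ lies in that Hermite space. Its Gaussian $L^r$ norm is its spherical $L^r$ norm times $\||X|^i\|_r$, and $\||X|^i\|_r\ge\||X|^i\|_2$.

In either case, Hölder's inequality gives
$$
\|Q_{[i]}\|_2^2=\langle Q,Q_{[i]}\rangle\le m^{1/r}(r-1)^{i/2}\|Q_{[i]}\|_2 .
$$
Take $r=1+2(\log m)/i$. ∎

### B.2 A distributional central limit theorem in every dimension

**Lemma 3.** *For every Gaussian design and admissible law, the distribution of $Y$ is within $O(m^{-1/2}\log^{3/2}m)$ in total variation of*
$$
N(0,\ I_L\otimes C_m+\Lambda\otimes S),
$$
*uniformly in the design and the law. Under this Gaussian distribution, in an eigenbasis of $\Lambda$, the rows are independent $N(0,C_m+\lambda_\ell S)$ vectors.*

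*Proof.* Let $Q_j$ be the $\gamma$-density of $X$ given $J=j$. Then $m^{-1}\sum_jQ_j=1$, so $Q_j\le m$. Lemma 2 gives
$$
|\mu_j|^2=\|(Q_j)_{[1]}\|_2^2\lesssim\log m,\qquad\|(Q_j)_{[2]}\|_2^2\lesssim\log^2m .
$$

*Step 1: sampling noise.* Condition on the weights, fix $k$, and write $n=n_k$. Under $P_k$, the covariates have $\gamma$-density $f=m^{-1}\sum_j\omega_{jk}Q_j\in[w^2,w^{-2}]$. Their mean $b$ satisfies $|b|=\|f_{[1]}\|_2\le w^{-2}$.

Let $g(x)=e^{\langle b,x\rangle-|b|^2/2}$ be the $\gamma$-density of $N(b,I)$. Then $\|g_{[i]}\|_2^2=|b|^{2i}/i!$. So $\|f-g\|_2\lesssim1$, and $f-g$ has no components of degree zero or one.

Replace the $n$ observations by $N(b,I)$ vectors one at a time. Since $f\ge w^2$, each original observation can be generated as a standard Gaussian with probability $w^2$, and from a residual law otherwise. At each replacement, the sum of the other $n-1$ terms thus has the form $\sqrt N\,Z+T$. Here $Z\sim\gamma$ is independent of $(N,T)$, and $N$ stochastically dominates $\mathrm{Bin}(n-1,w^2)$.

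Condition on $(N,T)$ and put $r=(1+N)^{-1/2}$. If $X$ has $\gamma$-density $f$, then $r(X+\sqrt N\,Z)$ has $\gamma$-density $\sum_ir^if_{[i]}$, by Mehler's formula. The same holds for $g$. Since the $L^1(\gamma)$ norm is at most the $L^2(\gamma)$ norm, the replacement costs at most
$$
r^2\|(f-g)_{[2]}\|_2+r^3\|f-g\|_2
$$
in total variation.

A Chernoff bound gives $Er^2\lesssim n^{-1}$ and $Er^3\lesssim n^{-3/2}$. All $n$ replacements together therefore cost
$$
\lesssim\|f_{[2]}\|_2+\|f_{[1]}\|_2^2+n^{-1/2}.
$$
For $i\ge1$ we have $\sum_j(Q_j)_{[i]}=0$, and so
$$
f_{[i]}=\frac1{m\bar W^{(k)}}\sum_j(W_j^{(k)}-1)(Q_j)_{[i]} .
$$
Independence of the weights gives $E\|f_{[i]}\|_2^2\lesssim(\log m)^i/m$ for $i=1,2$. At a total cost of $O(m^{-1/2}\log m)$, we may thus replace $(B_1,\dots,B_q)$ in (7) by a matrix $\Xi$ with independent $N(0,C_m)$ rows, independent of the weights.

*Step 2: normalization.* Translating $\Xi$ by a matrix $M$ changes its law by $\lesssim\|M\|$ in total variation. By Cauchy–Schwarz,
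$$
E\big[|G_k|\,|1/\bar W^{(k)}-1|\big]\lesssim\sqrt{\operatorname{tr}\Lambda/m}.
$$
At this cost we may replace $A_k$ by $G_k-G_1$. The resulting matrix is
$$
\Xi+m^{-1/2}\sum_j\mu_j\Delta_j^\top,\qquad\Delta_j=W_j-W_j^{(1)}\mathbf 1 .
$$

*Step 3: the weights.* The $\Delta_j$ are independent, bounded and centered, with covariance $S$. For any event $\mathcal E$, differentiating the Gaussian density shows that $M\mapsto P(M+\Xi\in\mathcal E)$ has third derivative $\lesssim\|M'\|^3$ in direction $M'$, in every dimension.

Replace the $\Delta_j$ by $N(0,S)$ vectors one at a time. The Taylor terms of order one and two agree, so the total cost is
$$
\lesssim m^{-3/2}\sum_j|\mu_j|^3\lesssim m^{-1/2}\log^{3/2}m .
$$
The final matrix has the stated Gaussian law. ∎

### B.3 Equal-probability regions and the Gram matrix

**Lemma 4 (Equalization).** *Let $X$ be centered with identity covariance. Let $A$ index its cell in a partition of $\mathbb R^L$ into $M$ cells, and put $\Lambda^0=\mathrm{Cov}(E[X\mid A])$. There is a design, with $y$ uniform and independent of $X$, such that*
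$$
\Lambda\preceq\Lambda^0,\qquad\operatorname{tr}(\Lambda^0-\Lambda)\le\sqrt{E|X|^4\,M/m},\qquad E_f\mathrm{Var}_f(y\mid J)\le2M/m .
$$

*Proof.* Let $p_a=P(A=a)$. The variable $U=\sum_{a<A}p_a+p_Ay$ is uniform. Set $J=\lceil mU\rceil$. At most $M$ regions meet more than one cell, and we call these mixed.

Since $E[X\mid U]=E[X\mid A]$,
$$
\Lambda^0-\Lambda=E\,\mathrm{Cov}(E[X\mid A]\mid J)\succeq0 .
$$
Only mixed regions contribute, and they have total probability at most $M/m$. Cauchy–Schwarz gives the trace bound.

In an unmixed region of cell $a$, the variable $y$ ranges over an interval of length $1/(mp_a)\le1$. These regions contribute at most $\sum_ap_a/(mp_a)\le M/m$ to $E_f\mathrm{Var}_f(y\mid J)$. Mixed regions contribute at most $M/m$. ∎

**Lemma 5 (Gram matrix).** *For an admissible law and any sequence of designs with $E_f|X|^4=O(L^2)$,*
$$
Y^\top Y/L=C+\bar\lambda S+O_P(L^{-1/2}+m^{-1/2}).
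$$

*Proof.* Use (7). The inner product $\langle G_k,G_{k'}\rangle$ has mean $\mathrm{Cov}(W^{(k)},W^{(k')})\operatorname{tr}\Lambda$. Its variance is
$$
\lesssim m^{-2}\sum_{j,j'}\langle\mu_j,\mu_{j'}\rangle^2=\operatorname{tr}\Lambda^2\le L .
$$
Since $\bar W^{(k)}=1+O_P(m^{-1/2})$,
$$
\langle A_k,A_{k'}\rangle/L=\bar\lambda S_{kk'}+O_P(L^{-1/2}+m^{-1/2}).
$$

Given the weights, the $B_k$ are independent and centered, with covariance at most $(m/n_k)w^{-2}I$. Hence $\langle A_k,B_{k'}\rangle=O_P(\sqrt L)$ for all $k,k'$, and $\langle B_k,B_{k'}\rangle=O_P(\sqrt L)$ for $k\ne k'$.

Finally, expand $|B_k|^2$ over pairs of observations. Its conditional variance is $O(L^2/m+L)$, where the two terms come from equal and distinct indices. Its conditional mean is
$$
\frac m{n_k}\big(E_k|X|^2-|E_k[X]|^2\big)=c_kL+O_P(L/\sqrt m),
$$
by (6) applied to $|X|^2-L$ and to $X$. Adding these terms proves the lemma. ∎
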